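\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:}\ \ignorespaces}{\unskip\ $\Box$\par\medskip}

\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\EQ}{\mathit{EQ}_L}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\kernel}{\mathit{kernel}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wt}[1]{\lVert #1\rVert}

\title{A Short Proof of Completeness of SLD-Resolution with Existentially
Quantified Systems of Equations as Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

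\begin{abstract}
Komara introduced a form of SLD-resolution for positive programs and queries
whose answers are existentially quantified systems of equations. He proved
that, under every computation method of his framework, each correct answer is
subsumed by a single computed answer. We give a short self-contained proof of
this theorem. A direct product provides one valuation which satisfies exactly
the systems of equations implied by the given answer. An induction on one
natural number then provides a computed answer which is true at this valuation.
The proof needs no unifiers, solved forms, lifting lemma, compactness or
multiset ordering.
\end{abstract}

\section{Introduction}

A logic program determines answers to a query in two ways, by logical
consequence and by computation. A completeness theorem says that computation
misses nothing. In Komara's formalization \cite{Kom} an answer is an
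existentially quantified system of equations, called an $\cE$-formula. A
computation step unfolds any nonempty selection of atoms in parallel and then
simplifies the query, perhaps only partially. His main result
\cite[Theorem~4.5]{Kom} concerns positive programs and queries. Whatever
selection and rewriting rules are fixed, for every correct answer $E$ some
computed answer is more general than $E$.

A proof has to overcome two difficulties.
\begin{enumerate}
\item[(a)]
\emph{One computed answer must cover all solutions of $E$.} Komara carries the
whole solution set of $E$ along the derivation, so at each step he must show
that a single choice of clauses serves all solutions. To this end he adds
infinitely many constants to the language and describes the finite stages of
the least Herbrand model by disjunctions of $\cE$-formulas. Then he uses the
fact that, over this Herbrand universe, an $\cE$-formula which implies such a
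disjunction implies one of its members. The argument takes an appendix of nine
lemmas and rests on the companion paper \cite{KomU}, including its isomorphism
between the lattices of substitutions and of $\cE$-formulas. The same kind of
independence property \cite{LMM} is the usual route to a single answer in
constraint logic programming \cite{JMMS}.
\item[(b)]
\emph{The derivation must end, whichever atoms are selected and however the
query is rewritten.} Here Komara uses a second semantics of queries, with a
separate interpretation for each occurrence of an atom, and the multiset
ordering.
\end{enumerate}

For standard SLD-resolution the shortest proof known to us is St\"ark's
\cite{Sta}; see also \cite{Apt}. He shows that the atoms having a proof tree
form a model over the algebra of terms, and he settles (b) by counting the
nodes of these trees. He settles (a) by lifting: at each step the current
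substitution is extended to the fresh variables of the input clause and
factored through a most general unifier. His theorem does not cover quantified
queries or rewriting rules. Using his term model for Komara's theorem would
also require unification theory, to turn $E$ into a substitution and to
translate the result back.

We dispose of (a) before the computation starts. For every $\cE$-formula which
does not follow from $E$ we take a counterexample, and we form the direct
product of these counterexamples. The result is one solution $h$ of $E$ such
that \emph{every} $\cE$-formula true at $h$ is more general than $E$
(Proposition~\ref{generic}). This does not involve the program, and the
equations of $E$ are never solved. It then suffices to keep the query true at
$h$, and $h$ stays fixed throughout the derivation. For (b) we write bounds on
proof sizes into the predicate symbols. A query labelled in this way is an
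ordinary formula, so ordinary logical equivalence takes care of rewriting, and
the sum of the labels decreases (Proposition~\ref{local}). Completeness
(Theorem~\ref{compl}) follows at once.

Each ingredient has a history, and our contribution is their combination. The
product of counterexamples is the classical argument of McKinsey \cite{McK};
see also Horn \cite{Horn}. The model of provable atoms and the use of proof
size are as in \cite{Sta}. H\"ohfeld and Smolka \cite{HS} follow one fixed
solution through a derivation, obtaining an answer which covers that solution.
The labels are a syntactic form of Komara's indexes, and
Proposition~\ref{local} corresponds to his Local Step. Labelling symbols is
also a familiar device in termination proofs \cite{Zan}. No result of these
papers is used in our proofs.

\section{Notation and Definitions}

The setting is that of \cite{Kom}. We restate the part which is needed.

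\paragraph{Syntax}
Fix a first order language $L$ with equality and the propositional constants
$\True$ and $\False$. An \emph{atom} is a formula $p(\ol s)$, where $p$ is a
predicate symbol other than $=$ and $\ol s$ is a tuple of terms. We abbreviate
$s_1=t_1\wedge\dots\wedge s_n=t_n$ by $\ol s=\ol t$, and read an empty
conjunction as $\True$. The set of free variables of $F$ is $\vars(F)$, and
$F_x[t]$ results from $F$ by putting $t$ for the free occurrences of $x$. The
theory $\EQ$ consists of the \emph{free equality axioms}:
\begin{enumerate}
\item[(a)] $f(\ol x)=f(\ol y)\leftrightarrow\ol x=\ol y$, for every function
symbol $f$;
\item[(b)] $f(\ol x)=f'(\ol y)\leftrightarrow\False$, for distinct function
symbols $f$ and $f'$;
\item[(c)] $x=t\leftrightarrow\False$, whenever $x$ is a proper subterm of $t$.
\end{enumerate}
Constants count as function symbols.

\paragraph{Semantics}
A \emph{pre-interpretation} $J$ is a nonempty domain with an interpretation of
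the function symbols. Equality is always identity. An interpretation $I$
\emph{based on} $J$ gives meaning to the predicate symbols too, and we write
$p(\ol d)\in I$ when $p$ holds of the tuple $\ol d$. A \emph{valuation} $h$
maps variables, and hence terms, into the domain. We write $I\models_hF$ if $F$
is true in $I$ at $h$, and also $J\models_hF$ if $F$ has no atoms. A
\emph{model} of a theory $T$ makes each formula of $T$ true at all valuations,
and $T\models F$ means that every model of $T$ is a model of $F$.

\paragraph{Logic programs and queries}
All queries and programs are positive. That is, a \emph{query} is built from
$\True$, $\False$, equations and atoms by $\wedge$ and $\exists$. A
\emph{clause} is a formula $p(\ol t)\leftarrow B$ with $B$ a query, and a
\emph{program} $P$ is a finite set of clauses. We put $P^*=P\cup\EQ$. A query
is \emph{consistent} if it is true at some valuation in some model of $\EQ$. A
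query without atoms is called \emph{empty}, or an \emph{$\cE$-formula}.

The next lemma says that, once witnesses for the quantifiers of a true query
have been chosen, each atom matters at one valuation only. Replacement is meant
literally, with no renaming of bound variables. The routine induction is in the
Appendix.

\begin{lemma}[Replacement]\label{repl}
Let $Q$ be a query with atom occurrences $A_1,\dots,A_k$, and let
$I\models_hQ$. There are valuations $h_1,\dots,h_k$ such that
\begin{enumerate}
\item[(a)] $I\models_{h_i}A_i$ for all $i$;
\item[(b)] if $I\models_{h_i}Q_i$ for all $i$, then replacing each $A_i$ in $Q$
by the query $Q_i$ gives a query which is true in $I$ at $h$.
\end{enumerate}
\end{lemma}

\section{Declarative Semantics}

An $\cE$-formula $E'$ is \emph{more general} than an $\cE$-formula $E$, in
symbols $E\preceq E'$, if $\EQ\models E\rightarrow E'$. A \emph{correct answer}
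for $P\cup\{Q\}$ is a consistent $\cE$-formula $E$ such that
$P^*\models E\rightarrow Q$ and $\kernel(E)\subseteq\vars(Q)$. Here
$\kernel(E)$ is the set of free variables left in $E$ after the algorithm of
Section~\ref{oper} has been run on it. The condition on the kernel plays no
part in the proof of completeness.

The relation $E\preceq E'$ refers to all solutions of $E$ in all models of
$\EQ$. Nevertheless one solution suffices to test it.

\begin{proposition}[Generic Solution]\label{generic}
For every consistent $\cE$-formula $E$ there are a model $J$ of $\EQ$ and a
valuation $h$ such that, for all $\cE$-formulas $E'$,
\[ J\models_hE'\quad\mbox{iff}\quad E\preceq E'. \]
\end{proposition}

\begin{pf}
Let $N$ be the set of $\cE$-formulas $F$ with $E\not\preceq F$. It contains
$\False$, because $E$ is consistent. For each $F\in N$ choose a
pre-interpretation $J_F$ which is a model of $\EQ$, and a valuation $h_F$ in it
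at which $E$ is true and $F$ is false. Let $J=\prod_{F\in N}J_F$, with the
function symbols acting coordinatewise. A valuation $g$ in $J$ is a family
$(g_F)_{F\in N}$ of valuations in the factors, and for every $\cE$-formula $D$
\begin{equation}\label{prod}
J\models_gD\quad\mbox{iff}\quad J_F\models_{g_F}D\ \mbox{ for all }F\in N.
\end{equation}
This follows by induction on $D$. Equations are evaluated coordinatewise, the
cases of $\True$ and $\wedge$ are immediate, the case of $\False$ uses
$N\neq\emptyset$, and a witness for $\exists$ in $J$ is a family of witnesses
in the factors.

Every axiom of $\EQ$ is an equivalence between two $\cE$-formulas, so $J$ is a
model of $\EQ$ by \eqref{prod}. Put $h=(h_F)_{F\in N}$. If $E\preceq E'$, then
$E'$ is true at every $h_F$, and so at $h$. Otherwise $E'\in N$ and $E'$ is
false at $h_{E'}$, and so at $h$.
\end{pf}

\section{Operational Semantics}\label{oper}

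A computation step consists of a reduction followed by rewriting. Let
$p(\ol s)$ be an atom, and let $p(\ol t)\leftarrow B$ be a clause of $P$,
renamed so that its free variables $\ol z$ do not occur in $\ol s$. Then
\[ (\exists\ol z)(\ol s=\ol t\wedge B) \]
is an \emph{atomic reduction} of $p(\ol s)$. Given some selected occurrences of
atoms in a query $Q$, a \emph{reduction} of $Q$ puts an atomic reduction in
place of each of them.

\paragraph{Solved Form Algorithm}
Rewriting uses the following steps from \cite{Kom}. Steps (1)--(11) act on a
subquery. In (5)--(7), $R$ and $S$ are conjunctions of equations and atoms, and
in (5) and (6) the variable $x$ does not occur in $t$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(1)] $f(\ol s)=f(\ol t)$ becomes $\ol s=\ol t$.
\item[(2)] $f(\ol s)=f'(\ol t)$ becomes $\False$, for distinct $f$ and $f'$.
\item[(3)] $x=t$ becomes $\False$, if $x$ is a proper subterm of $t$.
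\item[(4)] $x=x$ becomes $\True$.
\item[(5)] $(\exists\ol y)(R\wedge x=t\wedge S)$ becomes
$(\exists\ol y)(R_x[t]\wedge x=t\wedge S_x[t])$, if $x\notin\ol y$ and $x$
occurs in $R$ or $S$.
\item[(6)] $(\exists\ol y)(R\wedge x=t\wedge S)$ becomes
$(\exists\ol y)(R_x[t]\wedge\True\wedge S_x[t])$, if $x\in\ol y$.
\item[(7)] $(\exists\ol y)(R\wedge t=x\wedge S)$ becomes
$(\exists\ol y)(R\wedge x=t\wedge S)$, if $t$ is not a variable, or if
$x\in\ol y$ and $t$ is a variable outside $\ol y$.
\item[(8)] A quantifier whose variable is not free in its scope is dropped.
\item[(9)] $(\exists\ol y_1)Q_1\wedge(\exists\ol y_2)Q_2$, with $\ol y_1$ or
$\ol y_2$ nonempty, becomes $(\exists\ol z_1)(\exists\ol z_2)(R_1\wedge R_2)$.
Here $(\exists\ol z_i)R_i$ is $(\exists\ol y_i)Q_i$ with bound variables
renamed so that no variable of $\ol z_1$ is free in $R_2$ and none of $\ol z_2$
is free in $R_1$.
\item[(10)] $A\wedge s=t$ becomes $s=t\wedge A$, for an atom $A$.
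\item[(11)] A conjunct $\True$ is deleted.
\item[(12)] A query in which $\False$ occurs becomes $\False$.
\end{enumerate}
We write $Q\longrightarrow^\star Q'$ if zero or more steps lead from $Q$ to
$Q'$. Neither the termination of the algorithm nor the shape of its output will
matter. We need only the following elementary fact, which is checked in the
Appendix.

\begin{lemma}\label{steps}
If $Q\longrightarrow^\star Q'$, then $\EQ\models Q\leftrightarrow Q'$ and
$\vars(Q')\subseteq\vars(Q)$. This holds also when new predicate symbols are
added to $L$.
\end{lemma}

A \emph{computation method} is a pair $\cR=(\mathcal S,\mathcal W)$. The
\emph{selection rule} $\mathcal S$ picks at least one occurrence of an atom in
each nonempty query. The \emph{rewriting rule} $\mathcal W$ is a partial
function on queries, defined on all consistent ones, with
$Q\longrightarrow^\star\mathcal W(Q)$ whenever it is defined. (In \cite{Kom}
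both rules must also respect renaming of bound variables. We shall not use
this.) A \emph{resolvent} of a nonempty query $Q$ via $\cR$ is a query
$\mathcal W(Q'')$, where $Q''$ is a reduction of $Q$ at the atoms picked by
$\mathcal S$.

An \emph{SLD-refutation} of $P\cup\{Q\}$ via $\cR$ is a sequence
$Q_0,\dots,Q_m$, $m\geq0$, in which $Q_0$ is $Q$, each later query is a
resolvent of its predecessor, and $Q_m$ is a consistent $\cE$-formula. Its last
member is an \emph{$\cR$-computed answer} for $P\cup\{Q\}$.

Soundness is easy, and the argument is essentially that of \cite{Kom}.

\begin{theorem}[Soundness of SLD-resolution]
Every $\cR$-computed answer for $P\cup\{Q\}$ is a correct answer for
$P\cup\{Q\}$.
\end{theorem}

\begin{pf}
An atomic reduction of an atom $A$ implies $A$ in every model of $P$, and its
free variables are those of $A$. Since $\wedge$ and $\exists$ are monotone,
Lemma~\ref{steps} gives $P^*\models Q'\rightarrow Q$ and
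$\vars(Q')\subseteq\vars(Q)$ for each resolvent $Q'$ of $Q$. By iteration the
same holds for a computed answer $E$ in place of $Q'$. Finally, $E$ is
consistent by definition, and $\kernel(E)\subseteq\vars(E)$ by
Lemma~\ref{steps}.
\end{pf}

\begin{theorem}[Completeness of SLD-resolution]\label{compl}
Consider a positive program $P$, a positive query $Q$ and any computation
method $\cR$. Let $E$ be a correct answer for $P\cup\{Q\}$, or just a
consistent $\cE$-formula with $P^*\models E\rightarrow Q$. Then $E\preceq E'$
for some $\cR$-computed answer $E'$ for $P\cup\{Q\}$.
\end{theorem}

For the proof we add, for each predicate symbol $p$, new predicate symbols
$p^1,p^2,\dots$ of the same arity. A \emph{labelling} $G$ of a query $Q$ over
$L$ turns each occurrence $p(\ol s)$ of an atom into some $p^n(\ol s)$. The
\emph{label} $n$ is chosen separately for each occurrence. The \emph{weight}
$\wt G$ is the sum of the labels over all occurrences. An empty query is its
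own only labelling and has weight $0$.

Fix $P$ and a pre-interpretation $J$ which is a model of $\EQ$. We define an
interpretation $I$ based on $J$, in which $p^n(\ol d)$ expresses that
$p(\ol d)$ can be proved with at most $n$ uses of clauses.
\begin{enumerate}
\item[(I1)] $p^n(\ol d)\in I$ iff there are a clause $p(\ol t)\leftarrow B$ of
$P$, a labelling $H$ of $B$ and a valuation $g$ such that $\wt H<n$,
$g(\ol t)=\ol d$ and $I\models_gH$.
\item[(I2)] $p(\ol d)\in I$ iff $p^n(\ol d)\in I$ for some $n$.
\end{enumerate}
All labels in $H$ are smaller than $n$, so (I1) is a definition by recursion on
$n$.

\begin{proposition}\label{model}
A query $Q$ over $L$ is true in $I$ at a valuation $h$ iff some labelling of
$Q$ is. Moreover, $I$ is a model of $P^*$.
\end{proposition}

\begin{pf}
For atoms the first claim is (I2), and Lemma~\ref{repl} extends both of its
directions to all queries. Now let $p(\ol t)\leftarrow B$ be a clause of $P$
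and let $I\models_gB$. Then $I\models_gH$ for some labelling $H$ of $B$. Hence
$I\models_gp(\ol t)$, by (I1) with $n=\wt H+1$ and by (I2). The axioms $\EQ$
hold because they hold in $J$.
\end{pf}

\begin{proposition}[Local Step]\label{local}
Let $G$ be a labelling of a nonempty query $Q$, and let $I\models_hG$. Then for
any computation method $\cR$ there are a resolvent $Q'$ of $Q$ via $\cR$ and a
labelling $G'$ of $Q'$ such that $I\models_hG'$ and $\wt{G'}<\wt G$.
\end{proposition}

\begin{pf}
Take the valuations $h_i$ given by Lemma~\ref{repl} for $G$. Suppose that the
$i$-th atom $p(\ol s)$ of $Q$ is selected and has label $n$ in $G$. Since
$I\models_{h_i}p^n(\ol s)$, (I1) gives a clause $p(\ol t)\leftarrow B$ of $P$,
a labelling $H$ of $B$ and a valuation $g$ with
\[ \wt H<n,\qquad g(\ol t)=h_i(\ol s),\qquad I\models_gH. \]
Rename the clause, and $H$ and $g$ along with it, in any way which keeps its
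free variables $\ol z$ out of $\ol s$. The valuation equal to $g$ on $\ol z$
and to $h_i$ elsewhere satisfies $\ol s=\ol t\wedge H$. Therefore
\[ I\models_{h_i}(\exists\ol z)(\ol s=\ol t\wedge H). \]
This formula is a labelling of an atomic reduction of $p(\ol s)$, and its
weight is less than $n$. Put such a formula in place of each selected atom in
$G$ and leave the other atoms alone. We get a labelling $G''$ of a reduction
$Q''$ of $Q$. We have $I\models_hG''$ by Lemma~\ref{repl}, and
$\wt{G''}<\wt G$ because at least one atom is selected.

By Proposition~\ref{model}, $I\models_hQ''$. So $Q''$ is consistent and the
resolvent $Q'=\mathcal W(Q'')$ exists. None of the steps (1)--(12) tests or
changes a predicate symbol. Hence the steps which lead from $Q''$ to $Q'$ also
lead from $G''$ to a labelling $G'$ of $Q'$, and $I\models_hG'$ by
Lemma~\ref{steps}. A step may move or discard an atom or alter its arguments,
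but it never copies or creates one. Thus $\wt{G'}\leq\wt{G''}<\wt G$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{compl}]
Take $J$ and $h$ from Proposition~\ref{generic} for $E$, and define $I$ over
$J$ as above. Then $I\models_hE$, since $E\preceq E$. By
Proposition~\ref{model}, $I$ is a model of $P^*$, so $I\models_hQ$, and so some
labelling of $Q$ is true at $h$. Apply Proposition~\ref{local} for as long as
the current query is nonempty. The weight is a natural number and drops each
time, so we reach an empty query $E'$ with $J\models_hE'$. In particular $E'$
is consistent, and hence it is an $\cR$-computed answer. By
Proposition~\ref{generic}, $E\preceq E'$.
\end{pf}

We close with two comments on the proof.
\begin{enumerate}
\item The first labelling is chosen without reference to $\cR$. Its weight
therefore bounds the length of the refutation we construct, for all computation
methods at once. The proof is unchanged if $P$ is infinite, or if selection and
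rewriting depend on the history of the derivation.
\item The fact that rewriting never copies an atom cannot be replaced by
logical equivalence alone. Take the program $\{p\leftarrow\True\}$ and the
query $p\wedge p$, and always select the leftmost atom. If the reduction
$\True\wedge p$ were rewritten to the equivalent query $p\wedge p$, no
refutation would exist, although $\True$ is a correct answer.
\end{enumerate}

\appendix
\section{Appendix: Remaining Proofs}

\begin{pf}[Proof of Lemma~\ref{repl}]
We use induction on $Q$, for all $h$ at once. If $Q$ has no atoms there is
nothing to prove. If $Q$ is an atom, take $h_1=h$. For a conjunction,
concatenate the lists of valuations obtained for the two conjuncts at $h$. If
$Q$ is $(\exists x)R$, choose $h'$ which agrees with $h$ except possibly at $x$
and satisfies $I\models_{h'}R$, and take the list obtained for $R$ at $h'$. A
replacement as in (b) turns $R$ into a query $R'$ true at $h'$, so
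$(\exists x)R'$ is true at $h$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{steps}]
It suffices to compare the two sides of a single step. In each case the new
side has no additional free variable. Steps (1)--(3) are instances of the
axioms (a)--(c). The other steps are equivalences of pure logic, whatever the
predicate symbols. Steps (4), (7) and (5) are reflexivity, symmetry and
substitution of equals for equals. In (6) the old side implies the new one by
substitution of equals. Conversely, $x$ occurs in none of $t$, $R_x[t]$ and
$S_x[t]$, so witnesses for the new side become witnesses for the old one when
$x$ is given the value of $t$. Steps (8) and (9) are the usual laws for
dropping, renaming and moving existential quantifiers. Steps (10) and (11) are
laws of conjunction. Finally, $\False\wedge R$, $R\wedge\False$ and
$(\exists x)\False$ are all equivalent to $\False$, which gives (12).
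\end{pf}

\begin{thebibliography}{10}

\bibitem{Apt}
K.~R. Apt.
\emph{From Logic Programming to Prolog}.
Prentice Hall, 1997.

\bibitem{HS}
M.~H\"ohfeld and G.~Smolka.
Definite relations over constraint languages.
LILOG Report 53, IBM Deutschland, Stuttgart, 1988.

\bibitem{Horn}
A.~Horn.
On sentences which are true of direct unions of algebras.
\emph{J. Symbolic Logic} 16 (1951), 14--21.

\bibitem{JMMS}
J.~Jaffar, M.~Maher, K.~Marriott and P.~Stuckey.
The semantics of constraint logic programs.
\emph{J. Logic Programming} 37 (1998), 1--46.

\bibitem{KomU}
J.~Komara.
Conjunctive queries, existentially quantified systems of equations and finite
substitutions.
Technical report TR mff-ii-10-1992, Bratislava, 1992. Reprinted as
arXiv:2207.08572.

\bibitem{Kom}
J.~Komara.
Existentially quantified systems of equations as an implicit representation of
answers in logic programming.
Technical report TR mff-ii-11-1992, Bratislava, 1992. Reprinted as
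arXiv:2207.09142.

\bibitem{LMM}
J.-L. Lassez, M.~J. Maher and K.~Marriott.
Unification revisited.
In J.~Minker, editor, \emph{Foundations of Deductive Databases and Logic
Programming}, Morgan Kaufmann, 1988, 587--625.

\bibitem{McK}
J.~C.~C. McKinsey.
The decision problem for some classes of sentences without quantifiers.
\emph{J. Symbolic Logic} 8 (1943), 61--76.

\bibitem{Sta}
R.~F. St\"ark.
A direct proof for the completeness of SLD-resolution.
In \emph{CSL~'89}, Lecture Notes in Computer Science 440, Springer, 1990,
382--383.

\bibitem{Zan}
H.~Zantema.
Termination of term rewriting by semantic labelling.
\emph{Fundamenta Informaticae} 24 (1995), 89--105.

\end{thebibliography}

\end{document}
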